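# Convergence and Divergence of the Cluster Variation Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The free energy of a lattice model is often estimated with Kikuchi's cluster variation method (CVM), which replaces the entropy by a signed sum of cluster entropies. The estimate is expected to become exact as the basic cluster grows. However, for the most natural clusters, boxes, this has not been decided in three or more dimensions. Here we settle the question. The method converges in dimensions one and two. In every dimension $d\ge3$ it diverges, for every finite range model at every positive temperature. With cubes of side $L$ the error per site is of order $L^{d-1}$, with a constant that we determine, and the optimal marginals tend to the uniform distribution. We also show that at high temperature the CVM free energy retains a strict local minimum which converges exponentially fast to the correct answer.

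## 1 Introduction

A basic task in statistical physics and in graphical models is to calculate the log-partition function and the marginals of a large system of locally interacting variables. Exact solutions are rare, so approximations are required.

The cluster variation method (CVM) of Kikuchi [9] is a standard way of improving on the mean field and Bethe approximations (see [13] for a review). One chooses a basic cluster, approximates the entropy by inclusion and exclusion over its translates, and minimizes the resulting free energy. The same free energy underlies generalized belief propagation [20] and its recent use for tensor networks [18]. The central theoretical question is whether the minimum converges to the true free energy as the cluster grows. Kikuchi and Brush [10] studied this question in the plane, and Schlijper [16, 17] proved that suitably chosen hierarchies converge. As far as we know, the behavior of growing cubes or slabs in three dimensions has remained open.

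The difficulty lies in the signs. The CVM entropy *per site* is an alternating sum of terms whose size is the *volume* of the cluster, so almost everything must cancel. Globerson and Jaakkola [6] met a signed entropy in tree-reweighted inference. They oriented each tree away from a root, which turns its entropy into a root term plus conditional terms, and then averaged over roots. For the upper bounds in up to three dimensions, we apply this idea on a different graph, whose vertices are the positions that one site can occupy in a face of the cluster. In the plane this graph is a tree. In three dimensions it has cycles, and we show that each independent cycle can contribute the entropy of a full spin.

This decides the question for boxes. For a model on $\mathbb Z^3$ with $q$ states per site and a box with sides $L_1\le L_2\le L_3$, we prove that the CVM estimate of the log-partition function per site is

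$$(L_1-1)(L_2-1)\log q+O(1).$$

Thus cubes and $2\times L\times L$ slabs both diverge. For cubes we find the leading term in every dimension $d\ge3$, and show that the predicted marginals become independent of the model. Finally, we reconcile this with the success of the method in practice. At high temperature, and in every dimension, we construct a local minimum whose value and marginals are exponentially accurate in $L$.

## 2 The Cluster Variation Formulation

We consider variables $x_u\in\mathbb Z_q$ indexed by $u\in\mathbb Z^d$, where $q\ge2$. A model is given by a real function $\theta(\mathbf x)$ of the variables in the window $\{0,\dots,r\}^d$, where $r\geq 1$. The temperature is absorbed into $\theta$.

For a box $W$, let $\theta_W$ be the sum of those translates of $\theta$ whose windows lie in $W$. Write their number as $(1-\varepsilon_W)|W|$. As all sides of $W$ grow, $\varepsilon_W\to0$ and

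$$\frac1{|W|}\log Z_W\to P(\theta),\qquad Z_W=\sum_{\mathbf x_W}e^{\theta_W(\mathbf x_W)}. \quad (1)$$

Our goal is to approximate the *pressure* $P(\theta)$.

We order $\mathbb Z^d$ lexicographically, with the last coordinate most significant, and call $\{u:u<0\}$ the *past*. Besides Eq. (1) we use two standard facts [4, Ch. 15]. The entropy per site $s(p)$ of a translation invariant measure $p$ is the limit of $H(X_0|X_B)$ as the finite set $B$ increases to the past. Also, every translation invariant Gibbs measure $p$ of the model satisfies $P(\theta)=p(\theta)+s(p)$, where $p(\theta)$ denotes the expectation of $\theta$.

The basic cluster is a box of lattice sites $\Lambda=\prod_i[0,L_i)$ with $r<L_1\le\dots\le L_d$. A set *fits* if one of its translates lies in $\Lambda$. The set of *pseudomarginals* $\mathcal C(\Lambda)$ consists of the distributions $\mu$ of $\mathbf x_\Lambda$ that give the same marginal to any two subsets of $\Lambda$ that are translates of each other. The marginal $\mu_A$ and its entropy $H(A)$ are then defined for every $A$ that fits.

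For $\sigma\subseteq\{1,\dots,d\}$, let $\Lambda_\sigma$ be obtained from $\Lambda$ by replacing $L_i$ with $L_i-1$ for $i\in\sigma$. A *region* $R$ is a translate of some $\Lambda_\sigma$, and its counting number is $c_R=(-1)^{|\sigma|}$. These numbers satisfy

$$\sum_{R\supseteq A}c_R=1\quad\text{for every nonempty }A\text{ that fits} \quad (2)$$

(see App. A). Eq. (2) is the Möbius condition defining the CVM [1], so all other intersections of translates of $\Lambda$ have counting number zero. The CVM entropy, free energy and pressure are therefore

$$S(\mu)=\sum_\sigma(-1)^{|\sigma|}H(\Lambda_\sigma),\qquad \mathcal F(\mu)=-\mu(\theta)-S(\mu),\qquad P_\Lambda(\theta)=-\min_{\mu\in\mathcal C(\Lambda)}\mathcal F(\mu). \quad (3)$$

The question is whether $P_\Lambda(\theta)\to P(\theta)$. Constants in $O(\cdot)$ may depend on the model, but not on $\Lambda$.

## 3 Conditional Entropies and Oriented Trees

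We first seek an expression for $S(\mu)$ whose terms are bounded. Let $Q=\prod_{i<d}[0,L_i)$, regarded as a grid with vertices, edges, squares and higher dimensional cells. A cell is identified with its set of vertices. We write it as $(v,\sigma)$, where $v$ is its lowest vertex and $\sigma\subseteq\{1,\dots,d-1\}$ lists the directions in which it extends.

Each vertex $v$ corresponds to the site $\hat v=(v,L_d-1)$ in the top layer of $\Lambda$. For a vertex $v$ and a cell $f$, define

$$B(v)=\{u\in\Lambda-\hat v:\ u<0\},\qquad B(f)=\bigcap_{v\in f}B(v),\qquad h(f)=H(X_0|X_{B(f)}).$$

Since conditioning reduces entropy,

$$0\le h(f)\le h(f')\le\log q\qquad\text{whenever } f\subseteq f'. \quad (4)$$

**Lemma 3.1:** *For every $\mu\in\mathcal C(\Lambda)$,*

$$S(\mu)=\sum_f(-1)^{\dim f}h(f),\qquad\qquad \frac1{|Q|}\sum_{v\in Q}h(v)\le\frac{H(\Lambda)}{|\Lambda|}. \quad (5)$$

**Proof:** Fix $\sigma\subseteq\{1,\dots,d-1\}$. The top layer of $\Lambda_\sigma$ consists of the sites $\hat v$ for which $(v,\sigma)$ is a cell. The intersection of $\Lambda-\hat w$ over the vertices $w$ of this cell is $\Lambda_\sigma-\hat v$. Hence the sites of $\Lambda_\sigma$ preceding $\hat v$ form the set $\hat v+B(v,\sigma)$, and the chain rule gives

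$$H(\Lambda_\sigma)-H(\Lambda_{\sigma\cup\{d\}})=\sum_vh(v,\sigma).$$

Multiplying by $(-1)^{|\sigma|}$ and summing proves the identity.

For the inequality, expand $H(\Lambda)$ by the chain rule. The sites preceding $(v,t)$ lie in $(v,t)+B(v)$. Thus each of the $L_d$ sites of the form $(v,t)$ contributes at least $h(v)$. $\square$

Now take a spanning tree $T$ of the grid and orient it away from a root $o$. Every vertex $v\neq o$ has one incoming edge $e_v$. Pairing each such vertex with its incoming edge gives

$$S(\mu)=h(o)-\sum_{v\ne o}\big[h(e_v)-h(v)\big]+\Delta_T, \quad (6)$$

where

$$\Delta_T=-\sum_{\text{edges } e\notin T}h(e)+\sum_{\dim f\ge2}(-1)^{\dim f}h(f).$$

By Eq. (4) every bracket is non-negative. The CVM entropy can therefore exceed the single conditional entropy $h(o)$ only through $\Delta_T$, which collects the cells outside the tree.

## 4 The Planar Case

When $d\le2$ the grid is a point or a path, and $\Delta_T$ vanishes. The following consequence is in the spirit of [16, 17], and we do not claim it as new.

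**Theorem 4.1:** *If $d\le2$, then $P_\Lambda(\theta)\to P(\theta)$ as $L_1\to\infty$.*

**Proof:** Eq. (6) gives $S(\mu)\le h(o)$ for every root. Averaging over a uniformly chosen root and using Eq. (5), we obtain $S(\mu)\le H(\Lambda)/|\Lambda|$. Since $\mu(\theta_\Lambda)+H(\Lambda)\le\log Z_\Lambda$, it follows that

$$P_\Lambda(\theta)\le\frac{\log Z_\Lambda}{|\Lambda|}+\varepsilon_\Lambda\|\theta\|_\infty .$$

The right side tends to $P(\theta)$. The bound $\liminf P_\Lambda(\theta)\ge P(\theta)$ holds in every dimension (see App. B). $\square$

## 5 The Global Optimum in Higher Dimensions

When $d=3$, Eq. (6) suggests making $h$ zero on vertices and edges, and $\log q$ on squares. A site should then be unpredictable from the smaller conditioning sets and determined by the slightly larger ones. A periodic configuration with a very large unit cell behaves in roughly this way. Small windows look random, while large windows reveal their position in the unit cell.

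For a configuration $\mathbf y$ on the torus $\mathbb Z_n^d$, let $\mu^{\mathbf y}$ be the law of a uniformly random shift of its periodic extension. We call $\mu^{\mathbf y}$ a *crystal*. It is a translation invariant measure with entropy zero per site, and its marginal on $\Lambda$ belongs to $\mathcal C(\Lambda)$. Its cluster entropies are given by the following lemma (see App. C).

**Lemma 5.1:** *Let $n\ge2L_d$ and $N=n^d$, and choose $\mathbf y$ uniformly at random. For every region $R$, the entropy $H(R)$ under $\mu^{\mathbf y}$ satisfies*

$$-\log\big(N^{-1}+q^{-|R|}\big)\le\mathbb E\,H(R)\le\min(\log N,\ |R|\log q).$$

*The two bounds differ by at most $\log2$.*

We can now determine the global optimum.

**Theorem 5.2:** *Let $\theta$ be any model.*

*(a) If $d=3$ and $b=(L_1-1)(L_2-1)$, then*

$$b\log q-5\log2\le\max_{\mu\in\mathcal C(\Lambda)}S(\mu)\le b\log q .$$

*In particular, $|P_\Lambda(\theta)-b\log q|\le\|\theta\|_\infty+5\log2$.*

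*(b) If $d\ge3$, then $P_\Lambda(\theta)\to\infty$ whenever the two longest sides of $\Lambda$ tend to infinity.*

*(c) If $d\ge3$ and $\Lambda$ is a cube of side $L$, then*

$$P_\Lambda(\theta)=C_d\,L^{d-1}\log q+O(L^{d-2}),\qquad C_d=\max_{j\text{ odd}}\binom{d-2}j .$$

*(d) In the setting of (c), the marginal of any global minimizer of $\mathcal F$ on a fixed finite set tends to the uniform distribution as $L\to\infty$.*

**Proof:** (a) The grid has $b$ squares, and exactly $b$ edges lie outside any spanning tree. Root the tree at a vertex $o$ of least $h$. Every edge then has $h(e)\ge h(o)$, so Eq. (6) and $b\geq 1$ give

$$S(\mu)\le h(o)+b\,(\log q-h(o))\le b\log q.$$

For the lower bound we may assume $q^b\ge8$, since otherwise the uniform distribution, which has $S=\log q$, suffices. Put $D=bL_3$ and $n=\lfloor q^{D/3}\rfloor$. Then $n\ge2^{L_3}\ge2L_3\ge4$, and so

$$q^D\ge N\ge(4/5)^3q^D>q^D/2.$$

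The smallest box in Eq. (3) has a negative sign and $D-b$ sites. The other seven have at least $D$ sites each. Four of them have a positive sign and three a negative sign. Lemma 5.1 yields

$$\mathbb E\,S(\mu^{\mathbf y})\ge4(\log N-\log2)-3\log N-(D-b)\log q\ge b\log q-5\log2.$$

Some $\mathbf y$ attains at least this value.

(b) Use the measure from (a) along the three longest directions, and take independent copies of it on the parallel three dimensional layers. Each $H(\Lambda_\sigma)$ is then a three dimensional entropy multiplied by the remaining side lengths. In the alternating sum, each remaining direction contributes the factor $L_i-(L_i-1)=1$. Hence $\max S\ge(L_{d-2}-1)(L_{d-1}-1)\log q-5\log2$, which tends to infinity.

(c) Let $Q'=[0,L-1)^{d-1}$. All but $O(L^{d-2})$ cells have their lowest vertex in $Q'$. Let $\bar h_j$ be the average of $h(v,\sigma)$ over $v\in Q'$ and $|\sigma|=j$. By Eq. (4), $0\le\bar h_0\le\dots\le\bar h_{d-1}\le\log q$. Pascal's rule gives

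$$\sum_{j=0}^{d-1}(-1)^j\binom{d-1}j\bar h_j=\sum_{j=0}^{d-2}(-1)^{j+1}\binom{d-2}j(\bar h_{j+1}-\bar h_j)\le C_d\,\bar h_{d-1}.$$

Substituting in Eq. (5), we obtain

$$S(\mu)\le C_d\,L^{d-1}\,\bar h_{d-1}+O(L^{d-2}), \quad (7)$$

which proves the upper bound.

For the lower bound, let $j$ attain the maximum defining $C_d$. Let $s_i=L^{d-i}(L-1)^i$, which is the size of $\Lambda_\sigma$ when $|\sigma|=i$, and take $n=\lfloor q^{s_{j+1}/d}\rfloor$. For large $L$, Lemma 5.1 applies and gives $\mathbb E\,S(\mu^{\mathbf y})=G\log q+O(1)$, where

$$G=\sum_{i=0}^d(-1)^i\binom di\min(s_i,s_{j+1})=1-\sum_{i=0}^j(-1)^i\binom di(s_i-s_{j+1}).$$

Here we used $\sum_i(-1)^i\binom dis_i=1$. Now $s_i-s_{j+1}=(j+1-i)L^{d-1}+O(L^{d-2})$. Moreover, $\sum_{i\le j}(-1)^i\binom di(j+1-i)$ is the coefficient of $z^j$ in $(1-z)^d(1-z)^{-2}$, which equals $-C_d$. Thus $G=C_dL^{d-1}+O(L^{d-2})$.

(d) By (c) and Eq. (7), a minimizer has $\bar h_{d-1}\ge\log q-O(1/L)$. Fix a finite subset $B$ of the past. As $L$ grows, the fraction of cells $f$ of dimension $d-1$ with $B\subseteq B(f)$ tends to one, and these cells have $h(f)\le H(X_0|X_B)$. Hence $H(X_0|X_B)\to\log q$. The chain rule then gives $H(A)\to|A|\log q$ for every fixed finite $A$, so $\mu_A$ tends to the uniform distribution. $\square$

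The lower bounds use genuine measures on the whole lattice. The divergence is therefore not caused by relaxing global consistency, and no valid constraints on the marginals can remove it.

## 6 Re-parametrization and a Convergent Local Optimum

In practice the CVM is solved by local iterations, which need not find the global minimum. We now show that, for weak interactions, there is a local minimum with the right limit. In this section $d$ is arbitrary and $\Lambda$ is a cube of side $L$. After subtracting a constant, we assume that $\theta$ has mean zero under the uniform distribution.

It is convenient to use Fourier coordinates. For a nonzero $k:\mathbb Z^d\to\mathbb Z_q$ with finite support $A_k$, put $\chi_k(\mathbf x)=\exp(\frac{2\pi\mathrm i}q\sum_uk_ux_u)$. A *potential* is a translation invariant family of coefficients $\phi(k)$ that satisfies $\phi(-k)=\overline{\phi(k)}$ and vanishes unless $A_k$ fits. Potentials form a finite dimensional real vector space, with norm

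$$\|\phi\|=\sum_{k:\,0\in A_k}|\phi(k)|\,e^{a|A_k|},\qquad a=3d+2.$$

The model defines a potential $\hat\theta$, where $\hat\theta(k)$ is the sum of the Fourier coefficients of $\theta$ over the translates of $k$. Its norm does not depend on $L$ and is proportional to the inverse temperature.

A distribution on $\Lambda$ belongs to $\mathcal C(\Lambda)$ exactly when its moments $\eta(k)=\mu(\chi_k)$ are translation invariant. The moments thus identify the strictly positive pseudomarginals with an open subset of the same vector space. We take gradients with respect to the pairing $\sum\phi(k)\eta(k)$, summed over translation classes of $k$. Differentiating Eq. (3) gives $\nabla\mathcal F(\mu)=\Psi(\mu)-\hat\theta$, where

$$\Psi(\mu)(k)=\sum_{R\supseteq A_k}c_R\cdot\big(\text{coefficient of }\chi_k\text{ in }\log\mu_R\big). \quad (8)$$

Thus $\mu$ is stationary exactly when the formal product $\prod_R\mu_R^{c_R}$ is a re-parametrization of the model, as in [6, 19].

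We look for such a point among the marginals of Gibbs measures. Let $p^\phi$ be the limit, as the cube $V$ increases to $\mathbb Z^d$, of the distributions proportional to $e^{\Phi_V}$, where $\Phi_V=\sum_{A_k\subseteq V}\phi(k)\chi_k$. The error made by re-parametrizing $p^\phi$ is

$$\mathcal E(\phi)=\Psi(p^\phi)-\phi.$$

We compensate for it with the update

$$\phi^{t+1}=\hat\theta-\mathcal E(\phi^t),\qquad\phi^0=\hat\theta. \quad (9)$$

We use this update to prove existence, and make no claim about its computational cost.

### 6.1 Convergence Proof

The main point is that the update is a contraction on a ball whose radius does not shrink with $L$. This is the content of the following lemma (see App. D).

**Lemma 6.1:** *For $\|\phi\|<1/4$, the measure $p^\phi$ exists and is translation invariant, and its marginals are positive and smooth in $\phi$. Let $\|\phi\|,\|\phi'\|\le1/20$ and $\|\hat\theta\|\le1/40$, and let $B,B'$ be finite sets not containing $0$. Then:*

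*(a) $\mathcal E(0)=0$, and the derivative of $\mathcal E$ at $\phi$ has operator norm at most $1/2$.*

*(b) $\|\mathcal E(\hat\theta)\|\le10^{-L/r}$.*

*(c) $|\log p^\phi(x_0|\mathbf x_B)-\log p^{\phi'}(x_0|\mathbf x_B)|\le5\|\phi-\phi'\|$.*

*(d) If $B$ and $B'$ agree on $\{u:\|u\|_\infty<\ell\}$, then $|\log p^{\hat\theta}(x_0|\mathbf x_B)-\log p^{\hat\theta}(x_0|\mathbf x_{B'})|\le3\cdot10^{-\ell/r}$.*

Write $p=p^{\hat\theta}$. As a limit of finite volume Gibbs distributions, it is a translation invariant Gibbs measure of the model.

**Theorem 6.2:** *Let $\|\hat\theta\|\le1/40$. For every $L>r$ the updates in Eq. (9) converge to a potential $\phi^*$. The marginal $\mu^*$ of $p^{\phi^*}$ on $\Lambda$ is a strict local minimizer of $\mathcal F$. For every $A\subseteq\Lambda$,*

$$\|\log\mu^*_A-\log p_A\|_\infty\le10\,|A|\cdot10^{-L/r},\qquad |\mathcal F(\mu^*)+P(\theta)|=O\big(L^{d-1}10^{-L/(2r)}\big).$$

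**Proof:** By Lemma 6.1(a), the update maps the ball of radius $1/20$ into itself and contracts it by the factor $1/2$. Its fixed point satisfies $\Psi(\mu^*)=\hat\theta$, so $\mu^*$ is stationary. Also,

$$\|\phi^*-\hat\theta\|=\|\mathcal E(\phi^*)\|\le\|\mathcal E(\hat\theta)\|+\tfrac12\|\phi^*-\hat\theta\|.$$

Part (b) gives $\|\phi^*-\hat\theta\|\le2\cdot10^{-L/r}$. Part (c) and the chain rule then give the bound on marginals.

Next we examine the Hessian. The map $\phi\mapsto\phi+\mathcal E(\phi)$ is the composition of the map from $\phi$ to the moments of $p^\phi$ with the map $\Psi=-\nabla S$. Its derivative is invertible throughout the ball, and all the spaces have the same dimension. Hence the Hessian of $\mathcal F$ is nonsingular at $p^\phi$ for every $\phi$ in the ball. At $\phi=0$ the marginals are uniform. By Parseval's identity and Eq. (2), the Hessian there is the positive definite form $\sum|\delta\eta(k)|^2$, summed over translation classes. By continuity along the segment from $0$ to $\phi^*$, it is positive definite at $\mu^*$.

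It remains to bound the value. If $\|\log\mu^*_R-\log p_R\|_\infty\le\epsilon$, the two entropies differ by at most $\epsilon+(e^\epsilon-1)|R|\log q$. Therefore

$$\mathcal F(\mu^*)-\mathcal F(p)=O(L^{2d}10^{-L/r}). \quad (10)$$

To evaluate $S(p)$ we orient once more, now from the center. Root the path $[0,L)$ at $z=\lfloor(L-1)/2\rfloor$, and match every other vertex with its incoming edge. Each cell of $Q$ is a product of vertices and edges of this path. Given a cell other than $o=(z,\dots,z)$, take its first factor that is not the vertex $z$, and replace that factor by its match. This pairs all cells other than $o$, and paired cells have opposite signs in Eq. (5).

The sets $B(f)$ of two paired cells differ only on the side of the window that is farther from the origin, at distance at least $L/2$. Similarly, $B(o)$ agrees with the whole past at distances below $L/2$. There are $(2L-1)^{d-1}$ cells, so Lemma 6.1(d) gives

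$$|S(p)-s(p)|\le3\,(2L-1)^{d-1}\,10^{-L/(2r)}.$$

Combining this with Eq. (10) and $P(\theta)=p(\theta)+s(p)$ completes the proof. $\square$

For $d\ge3$ this local minimum is very narrow. Let $\mu'$ be a global minimizer. The entropy of a mixture with weights $1-\epsilon$ and $\epsilon$ exceeds the weighted average of the entropies by an amount between $0$ and $\epsilon\log(e/\epsilon)$. Hence

$$\mathcal F\big((1-\epsilon)\mu^*+\epsilon\mu'\big)\le\mathcal F(\mu^*)-\epsilon\big[P_\Lambda(\theta)+\mathcal F(\mu^*)-2^{d-1}\log(e/\epsilon)\big].$$

By Theorem 5.2(c), the bracket is positive for large $L$ when $\epsilon=\exp(-cL^{d-1})$ with a small constant $c>0$. An exponentially small admixture thus already lowers the free energy.

## 7 Relation to Previous Work

Schlijper [16, 17] related the CVM to the variational principle of the infinite lattice and proved convergence for suitably chosen hierarchies. This is the closest earlier work. It has motivated the use of clusters that grow in only $d-1$ directions [13], such as the $2\times3\times3$ box of Pelizzola [12]. Large clusters in three dimensions continue to be studied numerically [21]. Our analysis adds three things. First, it shows that for $d\geq3$ the global minimum diverges for both cubes and slabs. Second, it finds the rate and, for cubes, the limiting marginals. Third, it constructs a convergent local minimum on a range of temperatures independent of $L$. Agreement of the CVM with the first terms of high temperature series is classical (see [13]), but does not by itself provide such a range.

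The use of oriented trees and random roots in Eq. (6) and Theorem 4.1 is taken from Globerson and Jaakkola [6]. Their trees live on the graph of variables and lead to a convex dual. Ours live on the grid of positions in a cluster, and the cells outside the tree measure the failure of the approximation. If only the averaged root term of Eq. (6) is kept, the result is a concave entropy bound of the kind studied in [5, 14]. By Eq. (5) and the bound $h(v)\ge s(p)$, the corresponding pressure converges in every dimension.

Yedidia et al. [20] call an approximation *maxent-normal* if uniform marginals maximize its entropy, and give an example on a complete graph where this fails. Theorem 5.2 shows that it fails by an unbounded amount per site on the cubic lattice. Conditions for concavity of Kikuchi entropies appear in [7, 11]. The convergence results of [7, 15] concern minimization algorithms for a fixed cluster, which is a separate question.

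Finally, App. D uses the cumulant bound of Féray, Méliot and Nikeghbali [3], a standard summation over trees (see [2]), and weighted norms of the kind used by Israel [8] for decimation. The additional step is the cancellation among counting numbers in App. A, which makes the estimates uniform in $L$.

## 8 Numerical Demonstration

The failure appears at small sizes. Take binary variables, $\theta=0$ and the $3\times3\times3$ cube, so that the true pressure is one bit per site. Indexing entropies by the number of sites, Eq. (3) reads

$$S=H_{27}-3H_{18}+3H_{12}-H_8.$$

Apply Lemma 5.1 with $n=13$, so that $N=2197$. In bits,

$$\mathbb E\,S\ \ge\ \log_2N-\log_2(1+2^{-27}N)-3\log_2(1+2^{-12}N)-8\ >\ 1.24 .$$

Thus some configuration of period 13 has a higher CVM entropy than independent fair coins. Table 1 combines this calculation with Theorem 5.2(a).

| Basic cluster | Lower bound | Upper bound |
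|---|---|---|
| $2\times2\times2$ | 1 | 1 |
| $3\times3\times3$ | 1.24 | 4 |
| $4\times4\times4$ | 4 | 9 |
| $2\times10\times10$ | 4 | 9 |
| $10\times10\times10$ | 76 | 81 |

Table 1: Proved bounds on the CVM pressure of non-interacting binary spins, in bits per site. The exact pressure is 1.

## 9 Conclusions

We showed that the CVM with growing boxes converges, as a minimum principle, if and only if the dimension is at most two. The upper bounds in up to three dimensions come from writing its entropy along an oriented tree. In the plane the tree accounts for every term. In higher dimensions some terms are left over, and periodic configurations make them essentially as large as possible.

The useful solution in three dimensions is therefore a local minimum, and we proved that one converges at high temperature. Whether such a branch exists at all temperatures remains open. It would also be interesting to extend the analysis to clusters other than boxes, where the positions of a site need not form a grid.

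## A Properties of the Counting Numbers

Suppose that $A$ fits and that its bounding box has sides $\ell_i$. In direction $i$, there are $L_i-\ell_i+1$ intervals of length $L_i$ and $L_i-\ell_i$ intervals of length $L_i-1$ that contain its projection. The sum in Eq. (2) is the product of the differences, so it equals one.

For a finite set $U$ and a nonempty $Y\subseteq U$, define

$$c(U,Y)=\sum_{R:\,R\cap U=Y}c_R .$$

If $U$ fits, Eq. (2) says that $\sum_{Y\supseteq A}c(U,Y)=1$ for every nonempty $A\subseteq U$. Downward induction on $A$ gives

$$c(U,U)=1,\qquad c(U,Y)=0\ \text{ for }Y\ne U\qquad(U\text{ fits}). \quad (11)$$

For general $U$ we need a bound independent of $\Lambda$. Define the *signature* of a box as the list of the $2d$ subsets of $U$ that lie strictly beyond the hyperplanes of its $2d$ faces. For each face the possible subsets form a chain, so at most $j+1$ of them have size at most $j$. The boxes that omit exactly $j$ points of $U$ therefore have at most $(j+1)^{2d}\le4^{dj}$ signatures. The signature determines the omitted set, so

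$$\#\{O:\ |O|=j,\ O=U\setminus R\text{ for some box }R\}\le4^{dj}. \quad (12)$$

Fix a signature for which $R\cap U=Y$. It restricts the left and right endpoints in direction $i$ to two intervals of integers $I_i$ and $J_i$. The sum of $c_R$ over the regions with this signature is

$$\prod_i\Big(|I_i\cap(J_i-L_i+1)|-|I_i\cap(J_i-L_i+2)|\Big).$$

The intersections are finite because $Y$ is nonempty, and each factor lies in $\{-1,0,1\}$. Summing over signatures gives

$$|c(U,Y)|\le4^{d|U\setminus Y|}. \quad (13)$$

## B The Lower Bound on the CVM Pressure

Fix a cube $W$ of side greater than $r$, and let $\pi\propto e^{\theta_W}$. Tile the lattice with independent samples from $\pi$ and shift the result by a uniformly random $t\in W$. The resulting measure $\nu$ is translation invariant, and

$$\nu(\theta)\ge\frac{\pi(\theta_W)}{|W|}-\varepsilon_W\|\theta\|_\infty .$$

Given $t$ the tiles are independent, so

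$$H_\nu(\Lambda_\sigma)=\frac1{|W|}\sum_{u\in\mathbb Z^d}H_\pi\big((\Lambda_\sigma+u)\cap W\big)+I(t;X_{\Lambda_\sigma}).$$

Once $W$ fits, Eq. (11) shows that the alternating sum of the first terms is $H_\pi(W)/|W|$. The mutual information is non-decreasing in each side length and is at most $\log|W|$. As $L_1\to\infty$ it therefore has the same limit for every $\sigma$, and its alternating sum tends to zero. Since $\pi(\theta_W)+H_\pi(W)=\log Z_W$,

$$\liminf P_\Lambda(\theta)\ge\frac{\log Z_W}{|W|}-\varepsilon_W\|\theta\|_\infty .$$

Letting $W$ grow gives $\liminf P_\Lambda(\theta)\ge P(\theta)$.

## C Entropies of a Random Crystal

Here we prove Lemma 5.1. The marginal $\mu^{\mathbf y}_R$ is supported on at most $\min(N,q^{|R|})$ configurations, which gives the upper bound.

For the lower bound, consider two distinct shifts $t$ and $t+w$ on the torus. They show the same pattern in $R$ exactly when $y_u=y_{u+w}$ for all $u\in R+t$. Draw an arrow from $u$ to $u+w$ for each of these $|R|$ equations. A cycle would require $R+t$ to contain a whole coset of the subgroup generated by $w$. In a coordinate where $w_i\ne0$, such a coset projects to equally spaced residues with spacing at most $n/2$. This is impossible, because the projection of $R+t$ misses at least $n/2$ consecutive residues.

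The arrows therefore form disjoint paths, and the equations hold with probability $q^{-|R|}$. Hence

$$\mathbb E\sum_{\mathbf x_R}\mu^{\mathbf y}_R(\mathbf x_R)^2\le N^{-1}+q^{-|R|}.$$

The result follows from $H(R)\ge-\log\sum_{\mathbf x_R}\mu_R^{\mathbf y}(\mathbf x_R)^2$ and Jensen's inequality.

## D Contraction of the Updates

Here we prove Lemma 6.1. We use the following bound [3, Ch. 9]. Suppose that $Y_1,\dots,Y_m$ are real random variables with $|Y_i|\le1$. Let $G$ be a graph on $\{1,\dots,m\}$ such that any two disjoint sets of indices with no edge between them index independent families. Then the joint cumulant of the $Y_i$ has absolute value at most $2^{m-1}$ times the number of spanning trees of $G$. Splitting into real and imaginary parts gives the same bound for complex variables, with $4^m/2$ in place of $2^{m-1}$.

**Summation over oriented trees.** For sets $O_1,\dots,O_m$, let $\tau(O_1,\dots,O_m)$ be the number of spanning trees of their intersection graph. Consider a translation invariant family of labels $\alpha$, each carrying finite sets $O_\alpha\subseteq A_\alpha$, and translation invariant weights $w_i(\alpha)\ge0$. We claim that

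$$\sum_{\substack{\alpha_1,\dots,\alpha_m\\0\in\bigcup_iA_{\alpha_i}}}\tau(O_{\alpha_1},\dots,O_{\alpha_m})\prod_iw_i(\alpha_i)\le(m-1)!\prod_i\sum_{\alpha:\,0\in A_\alpha}w_i(\alpha)e^{|O_\alpha|}. \quad (14)$$

To see this, orient each tree away from an index $i$ with $0\in A_{\alpha_i}$. Fix an oriented tree in which index $i$ has $n_i$ children. If $j$ is a child of $i$, then $A_{\alpha_j}$ must contain a site of $O_{\alpha_i}$. Summing over labels from the leaves to the root bounds the contribution of this tree by

$$\prod_i\sum_{\alpha:\,0\in A_\alpha}w_i(\alpha)|O_\alpha|^{n_i}.$$

By Cayley's formula there are $(m-1)!/\prod_in_i!$ rooted trees with these numbers of children. Summing over the $n_i$ proves Eq. (14).

**Expansion of the marginals.** Let $\mathbb E_B$ denote the uniform average over the variables outside $B$. For $\mathbf k=(k_1,\dots,k_m)$, write $U=\bigcup_iA_{k_i}$, and let $\kappa_B(\mathbf k)$ be the joint cumulant of $\chi_{k_1},\dots,\chi_{k_m}$ under $\mathbb E_B$. The factors depending on $\mathbf x_B$ can be taken out of the cumulant. With the convention $\chi_0=1$, this gives

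$$\kappa_B(\mathbf k)=\gamma_B(\mathbf k)\,\chi_{(k_1+\dots+k_m)|_B},\qquad|\gamma_B(\mathbf k)|\le\frac{4^m}2\,\tau(A_{k_1}\setminus B,\dots,A_{k_m}\setminus B), \quad (15)$$

where the scalar $\gamma_B(\mathbf k)$ depends on $B$ only through $B\cap U$. Enlarging the sets can only increase $\tau$. Thus Eq. (14), with labels $k$ and $O_k=A_k$, gives for all potentials $\phi_1,\dots,\phi_m$ and every $B$

$$\frac1{m!}\sum_{\mathbf k:\,0\in U}|\gamma_B(\mathbf k)|\prod_i|\phi_i(k_i)|\le\frac{4^m}{2m}\prod_i\|\phi_i\|. \quad (16)$$

The same bound holds with any other site in place of $0$.

In a finite volume $V$, the marginal on $B$ is $q^{-|B|}\,\mathbb E_Be^{\Phi_V}/\mathbb E_\emptyset e^{\Phi_V}$. If $\|\phi\|<1/4$, Eq. (16) shows that the cumulant series of $\log\mathbb E_Be^{z\Phi_V}$ has radius of convergence greater than one in $z$. By analytic continuation it represents the logarithm at $z=1$. Tuples with $U\cap B=\emptyset$ cancel between the numerator and the denominator, and the others are absolutely summable uniformly in $V$. Letting $V$ grow, we obtain

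$$\log p_B^\phi=-|B|\log q+\sum_{m\ge1}\frac1{m!}\sum_{\mathbf k}\big(\kappa_B(\mathbf k)-\kappa_\emptyset(\mathbf k)\big)\prod_i\phi(k_i). \quad (17)$$

These marginals are consistent, translation invariant, positive and analytic in $\phi$. This proves the first assertion of the lemma.

**Parts (c) and (d).** Subtracting two instances of Eq. (17) gives

$$\log p^\phi(x_0|\mathbf x_B)=-\log q+\sum_{m\ge1}\frac1{m!}\sum_{\mathbf k:\,0\in U}\big(\kappa_{B\cup\{0\}}(\mathbf k)-\kappa_B(\mathbf k)\big)\prod_i\phi(k_i).$$

Replace $\phi$ by $\phi'$ one factor at a time. By Eq. (16), the change is at most

$$\sum_{m\ge1}4^m\,20^{-(m-1)}\,\|\phi-\phi'\|=5\|\phi-\phi'\|,$$

which proves (c).

For $\phi=\hat\theta$, each support has diameter at most $r$ in the maximum norm. The supports in a contributing tuple have a connected intersection graph, so $U$ has diameter at most $mr$. The terms with $mr<\ell$ are therefore the same for $B$ and $B'$. By Eq. (16), the others differ in total by at most

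$$4\sum_{m\ge\ell/r}\frac{10^{-m}}{2m}\le3\cdot10^{-\ell/r},$$

which proves (d).

**Parts (a) and (b).** Substitute Eq. (17) into Eq. (8). The terms $\kappa_\emptyset$ are constants and do not contribute. By Eq. (2), the terms with $m=1$ give exactly $\phi$. Grouping the regions by $Y=R\cap U$ gives $\mathcal E(\phi)=\sum_{m\ge2}\mathcal E_m(\phi,\dots,\phi)$, where

$$\mathcal E_m(\phi_1,\dots,\phi_m)(k)=\frac1{m!}\sum_{\mathbf k}\prod_i\phi_i(k_i)\sum_{\substack{\emptyset\ne Y\subseteq U\\(k_1+\dots+k_m)|_Y=k}}c(U,Y)\,\gamma_Y(\mathbf k).$$

Consider a nonzero term and put $O_i=A_{k_i}\setminus Y$. Since $c(U,Y)\neq0$, each $O_i$ is obtained by removing a box from $A_{k_i}$. Since $m\ge2$ and $\gamma_Y(\mathbf k)\ne0$, each $O_i$ is nonempty. The pairs $(k_i,O_i)$ determine both $Y$ and $k$. From $A_k\subseteq Y$ and Eq. (13),

$$e^{a|A_k|}\,|c(U,Y)|\le\prod_ie^{a(|A_{k_i}|-|O_i|)}\,4^{d|O_i|}.$$

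We now apply Eq. (14) with these pairs as labels and with weights

$$w_i(k,O)=|\phi_i(k)|\,e^{a(|A_k|-|O|)}\,4^{d|O|}.$$

By Eq. (12), and because $16^de^{1-a}<1/2$,

$$\sum_{(k,O):\,0\in A_k}w_i(k,O)\,e^{|O|}\le\|\phi_i\|\sum_{j\ge1}\big(16^de^{1-a}\big)^j\le\|\phi_i\|.$$

Terms contributing to $\|\mathcal E_m\|$ have $0\in A_k\subseteq U$. Eqs. (14) and (15) therefore give

$$\|\mathcal E_m(\phi_1,\dots,\phi_m)\|\le\frac{4^m}{2m}\prod_i\|\phi_i\|. \quad (18)$$

On the ball of radius $1/20$, the derivative of $\mathcal E$ thus has norm at most $\sum_{m\ge2}\frac12\,4^m\,20^{-(m-1)}=\frac12$. Clearly $\mathcal E(0)=0$, and (a) follows.

Finally, take $\phi=\hat\theta$ and $m\geq2$ with $mr<L$. The set $U$ of any contributing tuple has diameter at most $mr$, so it fits. By Eq. (11) only $Y=U$ remains, and $\gamma_U(\mathbf k)=0$ by Eq. (15). These orders therefore vanish, and Eq. (18) yields

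$$\|\mathcal E(\hat\theta)\|\le\sum_{m\ge L/r}\frac{10^{-m}}{2m}\le10^{-L/r}.$$

This proves (b).
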